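# Bootstrapping a Voting Ensemble with Finitely Many Evaluation Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The misclassification rate of a randomized ensemble of $t$ classifiers varies between runs of the training algorithm. Lopes (2019) proposed to estimate the law of this variation by resampling the classifiers. He proved consistency under a "first-order model", for an ideal procedure that knows the test distribution. We analyze the procedures that can actually be run, under weaker conditions on the ensemble. With $m$ hold-out points, the bootstrap is consistent for a nondegenerate ensemble if and only if $t=o(m^2)$. With $n$ out-of-bag points, it is consistent for any base learner when $t=o(n^{2/3})$. More generally, $\sqrt t(1+\epsilon^2t)=o(n)$ suffices for ensembles with stability $\epsilon$, and this condition is sharp for every $\epsilon$. Finally, if the target is the infinite ensemble's error on the hold-out points themselves, no threshold arises: the percentile bootstrap is asymptotically calibrated, uniformly over all $m\ge1$.

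## 1. Introduction

Bagging and random forests (Breiman, 1996, 2001) classify by a plurality vote among $t$ randomized classifiers. Even with the training set $\mathcal D$ fixed, the error rate $\mathrm{Err}_t$ of the vote is random. A user who chooses $t$ needs to know how far it is likely to be from the error $\mathrm{err}_\infty$ of an infinite ensemble.

Lopes (2019) addressed this question by resampling the trained classifiers. His Theorem 3.1 states that $\sqrt t(\mathrm{Err}_t-\mathrm{err}_\infty)$ and its bootstrap counterpart have the same normal limit. It assumes a first-order model, in which a classifier votes by comparing one uniform variable with its cumulative vote probabilities. It also concerns an ideal bootstrap, in which each resampled ensemble is scored against the true test distribution.

In practice, the scores come from hold-out or out-of-bag (OOB) points. Only a fraction of order $t^{-1/2}$ of these points have a vote close enough to change under resampling, so the useful sample shrinks as $t$ grows. OOB points are also dependent on one another, and each is classified by only about $t/e$ members of the ensemble.

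### 1.1. Contributions and related work

**Bootstrap consistency.** Theorem 3.1 below contains Lopes's theorem and extends it to both implementable versions of his method, with any number $B\to\infty$ of replicates. Under a margin condition, it shows that these versions work whenever the ideal bootstrap does, provided that $t$ is below an explicit threshold.

**Sharpness.** The hold-out threshold is necessary for every nondegenerate ensemble satisfying our assumptions. Theorem 3.2 shows that the OOB threshold cannot be improved at any level of stability.

**Small evaluation sets.** Theorem 3.3 shows that on both sides of the hold-out threshold, the same replicates give valid inference for the limiting error on the evaluation set.

**Related work.** The bias and variance of $\mathrm{Err}_t$ were studied by Ng and Jordan (2001), Cannings and Samworth (2017) and Lopes (2020). The last paper estimates an upper bound on the variance from hold-out points, and sketches the calculation over pairs of test points that we develop here. For regression, Lopes, Wu and Lee (2020) give a non-asymptotic guarantee, again for the ideal bootstrap. Porvatov, Dukhovny and Lange (2026) choose $t$ from plateaus of the OOB score.

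Several of our tools have precedents. Lemma E.1 is a form of the stability theorem of Soloff, Barber and Willett (2024). The orthogonality argument in Appendix B follows Rogers and Wagner (1978) and Kumar et al. (2013). The majority rule with random labels is a classical hard case for cross-validation (Kearns and Ron, 1999; Nachum, Urbanke and Weinberger, 2026). The principle that bootstrap consistency forces linearity appears in Dümbgen (1993) and Fang and Santos (2019). Theorem 3.3 adapts the translation argument behind the percentile method (Efron, 1982).

### 1.2. Background and setup

**Randomized ensembles.** There are $k\ge2$ classes, and a test point $(X,Y)$ has law $\nu$. A classifier is a measurable map $Q_i(x)=Q(x,\mathcal D,\xi_i)$ into the standard basis of $\mathbb R^k$. The $\xi_i$ are i.i.d. and independent of $\mathcal D$. We write $\mathbb E_{\mathcal D}$ and $\mathbb P_{\mathcal D}$ for conditioning on $\mathcal D$.

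**Error rate.** Define
$$\ell(v,y)=1\{v_y\le\max_{l\ne y}v_l\},\qquad \varphi(F)=\int\ell(F(x),y)\,d\nu(x,y).$$
Then $\mathrm{Err}_t=\varphi(\sum_{i\le t}Q_i)$, and the algorithmic variance is $\sigma_t^2=\operatorname{var}(\mathrm{Err}_t\mid\mathcal D)$.

Put $\vartheta(x)=\mathbb E_{\mathcal D}Q_1(x)$, and rank the classes by the coordinates of $\vartheta(x)$, with ties going to the smaller index. The infinite ensemble predicts the top class. Its loss is $\ell_\infty(x,y)$, and $\mathrm{err}_\infty=\int\ell_\infty\,d\nu$.

**Asymptotics.** Limits are taken as $t\to\infty$ with $k$ fixed. The sample sizes, the learner and $\nu$ may depend on $t$. The set $\mathcal D$ may be fixed or random.

**Outline.** Section 2 recalls the method, Section 3 states the results, and Section 4 discusses their use. All proofs are in the appendices.

## 2. Method

Resample $t$ classifiers with replacement, and let $W_i$ count the copies of $Q_i$. With $F^*=\sum_iW_iQ_i$, the ideal replicate is $\mathrm{Err}_t^*=\varphi(F^*)$.

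**Hold-out points.** Let $(\tilde X_j,\tilde Y_j)_{j\le m}$ be i.i.d. from $\nu$, independently of everything else. The hold-out replicate is
$$z=\frac1m\sum_{j=1}^m\ell(F^*(\tilde X_j),\tilde Y_j).$$

**OOB points.** We call an ensemble *bagged* in the following situation. The set $\mathcal D$ consists of $n\ge3$ i.i.d. points $Z_j=(X_j,Y_j)$ from $\nu$. Each $\xi_i$ consists of a bag of $n$ independent uniform indices and an independent seed. An arbitrary measurable base learner produces $Q_i$ from the points in the bag and the seed. Let $O_{ij}$ indicate that bag $i$ omits $j$. The OOB replicate is
$$z=\frac1n\sum_{j=1}^n\ell(F_j(X_j),Y_j),\qquad F_j=\sum_{i=1}^tW_iO_{ij}Q_i.$$

> **Algorithm (Lopes, 2019).** Compute replicates $z_1,\dots,z_B$ with independent copies of $W$. Return their sample standard deviation $\hat\sigma_t$ and the empirical law $\hat{\mathcal L}$ of the values $\sqrt t(z_b-\bar z)$.

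For random laws, write $P\approx P'$ if their bounded Lipschitz distance tends to zero in probability. The algorithm is *consistent* if $\hat{\mathcal L}\approx\mathcal L(\sqrt t(\mathrm{Err}_t-\mathrm{err}_\infty)\mid\mathcal D)$.

## 3. Main results

### 3.1. Conditions on the ensemble

Of the two highest-ranked classes at $x$, call the one with the smaller index $+$ and the other $-$. Define
$$h_i(x)=Q_{i,+}(x)-Q_{i,-}(x),\qquad\mu(x)=\mathbb E_{\mathcal D}h_1(x).$$
The top class is $+$ exactly when $\mu(x)\ge0$. Let $\eta_\pm(x)$ be the probabilities of these two labels given $X=x$. Let $\tau(x)$ be the difference between the largest and third largest coordinates of $\vartheta(x)$, with $\tau=\infty$ if $k=2$.

**Assumption 1.** There is a constant $K$ such that $\mathbb P(|\mu(X)|\le y)\le Ky$ for all $y\ge t^{-1/2}$. Also, $\sqrt t\,\mathbb P(\tau(X)\le A/\sqrt t)\to0$ for every fixed $A$.

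Let $\Sigma(x,x')$ be the covariance matrix of $(h_1(x),h_1(x'))$ given $\mathcal D$. Let $\mathcal S$ be the set of $2\times2$ covariance matrices with diagonal entries in $[1/(2k),1]$. The variance of $h_1(x)$ is at least $1/k-\mu(x)^2$, so $\Sigma(x,x')\in\mathcal S$ when both margins are small.

Let $X'$ be an independent copy of $X$. A function $\omega$ with $|\omega|\le1$ is *regular* if there are signed measures $\lambda=\lambda_{t,\mathcal D}$ on $\mathcal S$, of total variation $O_P(1)$, such that
$$t\,\mathbb E_{\mathcal D}\Big[\omega(X)\omega(X')\,1\{\sqrt t\mu(X)\in I,\ \sqrt t\mu(X')\in I'\}\,f(\Sigma(X,X'))\Big]=|I||I'|\int f\,d\lambda+o_P(1)\tag{3.1}$$
for all bounded intervals $I,I'$ and all continuous $f$.

**Assumption 2.** The function $\omega=\eta_+-\eta_-$ is regular. We then set $\sigma^2=\max\{0,\int S_{12}\,d\lambda(S)\}$.

Informally, small margins are evenly spread, and the correlation of the votes does not depend on their precise values. Both assumptions follow from the hypotheses of Lopes's theorem (Appendix F).

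**Stability.** For a bagged ensemble, let $\vartheta^S(x)$ be the mean of $Q_1(x)$ given $\mathcal D$ and given that the bag omits the index set $S$. Write $\chi^2(p',p)=\sum_l(p'_l-p_l)^2/p_l$, with $0/0=0$. The ensemble is *$\epsilon$-stable* if
$$\sum_{j\notin S}\chi^2\big(\vartheta^{S\cup\{j\}}(x),\vartheta^S(x)\big)\le\epsilon^2\qquad\text{for all }\mathcal D,\ x\text{ and }|S|\le1.$$
By Lemma E.1, every bagged ensemble has this property with $\epsilon^2=8(k-1)$.

### 3.2. Bootstrap consistency

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold and $B\to\infty$.*

*(i) For all integers $s$ with $s/t\to\alpha\in(0,\infty)$,*
$$\mathcal L\big(\sqrt s(\mathrm{Err}_s-\mathrm{err}_\infty)\mid\mathcal D\big)\approx N(0,\sigma^2)\approx\mathcal L\big(\sqrt s(\mathrm{Err}^*_s-\mathrm{Err}_s)\mid\mathcal D,\xi_1,\dots,\xi_s\big).$$

*(ii) The hold-out algorithm is consistent if $\sqrt t=o(m)$. When $1/\sigma=O_P(1)$, this condition is also necessary.*

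*(iii) For an $\epsilon$-stable bagged ensemble, the OOB algorithm is consistent if*
$$\sqrt t\,(1+\epsilon^2t)=o(n).\tag{3.2}$$
*In particular, $t=o(n^{2/3})$ suffices for any base learner.*

*Under the growth conditions in (ii) and (iii), we also have $\sqrt t(\hat\sigma_t-\sigma_t)\to0$ in probability. This assertion, (ii) and (iii) remain true without Assumption 2, provided that (i) holds for some $\mathcal D$-measurable $\sigma$.*

**Theorem 3.2 (Sharpness).** *Let $n\to\infty$ and $\epsilon\in[0,\sqrt8]$ be any sequences for which (3.2) fails, and let $B\to\infty$. There are $\epsilon$-stable bagged ensembles with $k=2$, satisfying Assumptions 1 and 2 with a constant $\sigma>0$, for which the OOB algorithm is inconsistent. If $\sqrt t=o(n)$, then $\hat\sigma_t/\sigma_t$ also fails to converge to one in probability.*

**Remarks.** Lopes's theorem is a special case of part (i). Condition (3.2) reads $t=o(n^2)$ when $\epsilon=0$, which matches the hold-out threshold. It reads $t=o(n^{4/3})$ when $\epsilon\asymp n^{-1/2}$, and $t=o(n^{2/3})$ when $\epsilon\asymp1$. The last threshold is attained by a learner that takes the majority label within each level of a categorical feature.

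### 3.3. Evaluation sets of arbitrary size

Let $z_0=m^{-1}\sum_j\ell_\infty(\tilde X_j,\tilde Y_j)$ be the error of the infinite ensemble on the hold-out points.

**Theorem 3.3.** *Suppose that Assumptions 1 and 2 hold, that $\eta_+$ and $\eta_-$ are regular, and that $1/\sigma=O_P(1)$. Fix $B$, and let $z_1,\dots,z_B$ be hold-out replicates. The rank of $z_0$ among $z_0,\dots,z_B$, with ties broken at random, converges in law to the uniform distribution on $\{1,\dots,B+1\}$. The convergence is uniform over $m\ge1$.*

**Remarks.** If $z_{(r)}$ is the $r$th smallest replicate, it follows that
$$\liminf_{t\to\infty}\ \inf_{m\ge1}\ \mathbb P(z_0\ge z_{(r)})\ge1-\frac r{B+1}.\tag{3.3}$$
The probability includes the draw of the hold-out set. The hypotheses hold in Lopes's setting whenever $\sigma>0$. When $m=O(\sqrt t)$, the differences between replicates are asymptotically discrete, and no normal approximation applies.

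## 4. Practical considerations

**Extrapolation.** The thresholds restrict only the size $t_0$ of the ensemble that is resampled. If the same $\sigma>0$ governs $t_0$ and a larger size $t$, as in a fixed model, then $\sqrt{t_0/t}\,\hat\sigma_{t_0}$ is ratio-consistent for $\sigma_t$, however large $t$ is. Lopes introduced this extrapolation to save computation. Theorem 3.1(ii) shows that it can also succeed where the direct bootstrap is inconsistent.

**Choice of target.** When error is monitored on a small hold-out set, (3.3) bounds how much further the monitored error can fall. For example, with $B=19$, the smallest replicate is an asymptotic 95% lower bound for $z_0$. The replicates are used without centering.

## 5. Conclusion

We have found the ranges of ensemble sizes in which the hold-out and OOB bootstraps inherit the consistency of the ideal bootstrap. The negative results concern these two algorithms, rather than all possible estimators. The approximations are on the scale $t^{-1/2}$, so they give no relative accuracy when $\sigma\to0$. Verifying the assumptions for fully grown CART forests remains open.

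# Supplementary Material

**Outline of appendices.** Appendix A proves Theorem 3.1, using a comparison inequality from Appendix B and lemmas whose proofs are in Appendix E. Appendices C and D prove Theorems 3.2 and 3.3. Appendix F verifies the assumptions in examples.

**Notation.** The norm $\|\cdot\|_p$ is the $L^p$ norm given $\mathcal D$, and $d_2$ is the quadratic Wasserstein distance. Constants $c,C$ do not depend on $t$, $\mathcal D$ or $x$, and $t$ is always large. Put
$$u(x)=\sqrt t\,\mu(x),\qquad\zeta=\sqrt t\,\mathcal L(X),\qquad\rho(u)=\min(1,|u|^{-3/2}).$$

## Appendix A. Proof of Theorem 3.1

### A.1. Weighted votes

Assumption 1 and a dyadic decomposition give, for $A\ge1$ and $p>1$,
$$\mathbb E\,\zeta(|u|\le A)\le KA,\qquad\mathbb E\int_{|u|>A}|u|^{-p}\,d\zeta\le C_pA^{1-p}.\tag{A.1}$$

We use three *schemes* of weights $w$.

- The *plain* scheme has $w_i=1/s$ for $i\le s$, where $s/t\to\alpha$.
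- A *bootstrap* scheme has $w_i=W_i/s$, where $W$ resamples the first $s$ classifiers.
- The *OOB* scheme has $w_i=W_iO_{iJ}/(qt)$ for $i\le t$. Here $q=(1-1/n)^n$, and $J$ is an independent uniform index in $\{1,\dots,n\}$. This scheme is used only under (3.2).

Define
$$\mathbb G_wf=\sqrt t\sum_iw_i\big(f(\xi_i)-\mathbb E_{\mathcal D}f\big),\qquad G_w(x)=\mathbb G_wh(x),\qquad T_w=\sqrt t\Big(\varphi\big(\textstyle\sum_iw_iQ_i\big)-\mathrm{err}_\infty\Big).$$

**Lemma A.1.** *We have $\|G_w(x)\|_3\le C$. Given $\mathcal D$, the weighted vote at $x$ fails to select the top class with probability at most $C\rho(u(x))^2$. Let $\mathcal B_w(x)$ be the event that this vote differs from the rule "$+$ if $u(x)+G_w(x)\ge0$, and $-$ otherwise". Then $\int\mathbb P_{\mathcal D}(\mathcal B_w(x))^{1/2}d\zeta=o_P(1)$.*

Put $\Delta(u,g)=1\{u\ge0\}-1\{u+g\ge0\}$ and $\omega=\eta_+-\eta_-$. Minkowski's inequality, Lemma A.1 and (A.1) give
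$$\|T_w\|_{5/2}=O_P(1),\qquad\Big\|T_w-\int\omega\,\Delta(u,G_w)\,d\zeta\Big\|_2=o_P(1).\tag{A.2}$$

We treat several schemes jointly by means of *families*, each with a nonsingular matrix $\Gamma$. The OOB scheme alone is a family, with $\Gamma=2e$. Finitely many independent bootstrap schemes of size $s$, possibly together with the plain scheme of that size, also form a family. In this case all entries of $\Gamma$ are $1/\alpha$, except that the diagonal entries for bootstrap schemes are $2/\alpha$.

For a family, let $G(x)$ be the vector of the $G_w(x)$. Let $N(x)$ be centered, jointly Gaussian vectors with $\operatorname{cov}(N(x),N(x'))=\Sigma_{12}(x,x')\Gamma$.

A complex function $r(x,g)$ is *admissible* if it has two properties.

1. It is a linear combination of a fixed finite list of terms, with uniformly bounded coefficients that may depend on $(x,\mathcal D,t)$. Each term is a coordinate of $g$, or a possibly empty product of indicators $1\{u(x)+\langle a,g\rangle\ge0\}$ with $a\ne0$.
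2. Both $r(x,G(x))$ and $r(x,N(x))$ have conditional $L^2$ norm at most $C\rho(u(x))$.

Each conditional moment of $R=\int r(x,G(x))\,d\zeta$ is a multiple integral of expectations. Its *Gaussian counterpart* is obtained by replacing $G$ with $N$ in those expectations.

**Lemma A.2.** *For admissible $r$, the moments $\mathbb E_{\mathcal D}R$ and $\mathbb E_{\mathcal D}|R|^2$ differ from their Gaussian counterparts by $o_P(1)$. If $r$ is bounded and vanishes for $|u(x)|>A$, with $A$ fixed, the same holds for every moment $\mathbb E_{\mathcal D}R^p$.*

**Lemma A.3.** *Let $r(x,g)=\omega(x)r_0(u(x),g)$ be admissible, where $\omega$ is any regular function and the coefficients of $r_0$ are fixed step functions of $u$. Suppose that $r_0(u,g)=0$ for $|u|>1+2\|g\|_\infty$, and that $\int r_0(u,g)\,du=0$ for all $g$. Then $\|R\|_2=o_P(1)$.*

We also use the following consequence of Lindeberg's theorem and the law of large numbers for the sample variance.

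**(CLT)** Suppose that $\psi_i$ are i.i.d. given $\mathcal D$, are bounded by a $\mathcal D$-measurable $O_P(1)$ variable, and have conditional variance $\sigma^2+o_P(1)$. Then the law of $s^{-1/2}\sum_i(\psi_i-\mathbb E_{\mathcal D}\psi_i)$ given $\mathcal D$, and the bootstrap law of $s^{-1/2}\sum_i(W_i-1)\psi_i$, are within $o_P(1)$ of $N(0,\sigma^2)$ in $d_2$.

### A.2. The ideal bootstrap

Since $\int\Delta(u,g)\,du=-g$, Lemma A.3 applies to $r_0(u,g)=\Delta(u,g)+1_{[0,1)}(u)g$. Together with (A.2), it gives $\|T_w-\mathbb G_w\psi\|_2=o_P(1)$ for the plain and bootstrap schemes, where
$$\psi(\xi_i)=-\int\omega\,1_{[0,1)}(u)\,(h_i-\mu)\,d\zeta.$$
This function is bounded by $2\zeta(|u|\le1)=O_P(1)$. By (3.1), its conditional variance is $\sigma^2+o_P(1)$. Part (i) follows from (CLT).

The rest of the proof uses only Assumption 1 and part (i). By the moment bound in (A.2), part (i) implies that $\sigma=O_P(1)$ and that both of its approximations hold in $d_2$. In particular, $\sqrt t\sigma_t=\sigma+o_P(1)$.

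### A.3. Finitely many replicates

To prove consistency and $\sqrt t(\hat\sigma_t-\sigma_t)\to0$, it suffices to find a centering $a$, not depending on $W$, such that
$$d_2\big(\mathcal L^*(\sqrt t(z-a)),N(0,\sigma^2)\big)=o_P(1).\tag{A.3}$$
Here $\mathcal L^*$ is the law with respect to $W$ alone. Indeed, couple each replicate optimally and independently with a normal variable. The two empirical laws are then $o_P(1)$ apart in $d_2$, and centering does not increase this distance. The centered normal empirical law approaches $N(0,\sigma^2)$ because $B\to\infty$.

Conversely, consistency implies that for every bounded Lipschitz $f$,
$$\mathbb Ef(\sqrt t(z_1-z_2))-\mathbb Ef(\sqrt2\,\sigma V)\to0,\tag{A.4}$$
where $V$ is an independent standard normal variable. To see this, integrate $f(y-y')$ against $\hat{\mathcal L}\otimes\hat{\mathcal L}$ and take expectations.

### A.4. Hold-out points

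By Lemma A.1 and (A.1), a resampled vote differs from the top class at a test point with probability at most $C/\sqrt t$. Conditioning on the resampled ensemble therefore gives
$$t\,\mathbb E\big(z-z_0-(\mathrm{Err}^*_t-\mathrm{err}_\infty)\big)^2\le C\sqrt t/m.\tag{A.5}$$
If $\sqrt t=o(m)$, then (A.3) holds with $a=z_0+\mathrm{Err}_t-\mathrm{err}_\infty$.

Now suppose that $m=O(\sqrt t)$ along a subsequence. Let $p$ be the $\nu$-probability that the losses of two resampled ensembles differ. Jensen's inequality gives
$$\mathbb P(z_1=z_2)\ge\mathbb E(1-p)^m\ge(1-C/\sqrt t)^m\ge c.$$
This contradicts (A.4) when $1/\sigma=O_P(1)$, and part (ii) is proved.

### A.5. OOB points

**Step 1: part (i) forces linearity.** Let $v(x)=\Sigma_{11}(x,x)$. Points with $v(x)=0$ contribute nothing below and are omitted. For a standard normal $V$, expand in orthonormal Hermite polynomials:
$$\omega(x)\,\Delta\big(u(x),\sqrt{2ev(x)}\,V\big)=\sum_{d\ge0}c_d(x)H_d(V).$$
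Let $\varrho(x,x')$ be the correlation of $h_1(x)$ and $h_1(x')$ given $\mathcal D$, and put
$$\gamma_d=\iint c_d(x)c_d(x')\varrho(x,x')^d\,d\zeta\,d\zeta.$$
Powers of a positive semidefinite kernel are positive semidefinite, so $\gamma_d\ge0$. Sums and integrals can be interchanged because $\sum_d|c_d(x)c_d(x')|\le1$.

Take two independent bootstrap schemes $w,w'$ of size $\lfloor t/e\rfloor$. By part (i), the conditional law of $(T_w,T_{w'})$ is asymptotically centered normal, with variances $2e\sigma^2$ and covariance $e\sigma^2$. By (A.2), its first two moments behave accordingly.

For standard normal variables with correlation $\varrho$, we have $\mathbb EH_d(V)H_{d'}(V')=\varrho^d1\{d=d'\}$. Hence (A.2), Lemma A.2 and polarization give
$$\gamma_0=o_P(1),\qquad\sum_d\gamma_d=2e\sigma^2+o_P(1),\qquad\sum_d2^{-d}\gamma_d=e\sigma^2+o_P(1).$$
Subtracting twice the last sum from the preceding one, and using $\gamma_d\ge0$, we obtain
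$$\sum_{d\ne1}\gamma_d=o_P(1),\qquad\gamma_1=2e\sigma^2+o_P(1).\tag{A.6}$$

**Step 2: averaging the OOB ensembles.** Let $\kappa(x)$ be the $N(0,2ev(x))$ density at $u(x)$. Then $\kappa\le C\rho(u)$. For $|u|\le1$, this holds because $v\ge1/(2k)$. For $|u|>1$, it holds because $v\le1$.

Gaussian integration by parts shows that the linear Hermite term of $\Delta(u,g)$ is $-\kappa g$. Apply Lemma A.2 to the OOB scheme with $r=\omega\{\Delta(u,g)+\kappa g\}$. Since $\Gamma=2e$, the Gaussian second moment is $\sum_{d\ne1}\gamma_d$. Therefore
$$\|T_w-\mathbb G_w\psi\|_2=o_P(1),\qquad\text{where now}\quad\psi(\xi_i)=-\int\omega\kappa\,(h_i-\mu)\,d\zeta.$$
This $\psi$ is bounded by $C\int\rho(u)\,d\zeta=O_P(1)$, and its conditional variance is $\gamma_1/(2e)=\sigma^2+o_P(1)$.

Put $\tilde z=n^{-1}\sum_j\varphi(F_j)$ and $\bar O_i=n^{-1}\sum_jO_{ij}$. Averaging over $J$ is an $L^2$ contraction, so
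$$\Big\|\sqrt t(\tilde z-\mathrm{err}_\infty)-t^{-1/2}\sum_iW_i\tilde\psi_i\Big\|_2=o_P(1),\qquad\tilde\psi_i=\psi(\xi_i)\bar O_i/q.$$
The variables $O_{i1},\dots,O_{in}$ have mean $q$ and nonpositive covariances, so $\operatorname{var}(\bar O_i)\le1/n$. Thus the $\tilde\psi_i$ satisfy the hypotheses of (CLT), and (A.3) holds for $\tilde z$.

**Step 3: comparison.** Under (3.2), Proposition B.1 shows that $\sqrt t\{z-\tilde z-\mathbb E_{\mathcal D}(z-\tilde z)\}\to0$ in $L^2$. Hence (A.3) holds for $z$, which proves part (iii). ∎

## Appendix B. A comparison inequality

**Proposition B.1.** *For an $\epsilon$-stable bagged ensemble satisfying Assumption 1, with $\epsilon^2t\le n$,*
$$t\,\mathbb E\operatorname{var}(z-\tilde z\mid\mathcal D)\le C_kK\,\frac{\sqrt t(1+\epsilon^2t)}n.$$

*Proof.* Let $L_j=\ell(F_j(X_j),Y_j)$, and let $\mathbb E_j$ denote integration over $Z_j$ alone. Since $F_j$ does not involve $Z_j$, we have $z-\tilde z=n^{-1}\sum_jR_j$ with $R_j=L_j-\mathbb E_jL_j$. By exchangeability,
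$$\mathbb E\operatorname{var}(z-\tilde z\mid\mathcal D)\le\tfrac1n\,\mathbb E\operatorname{var}(R_1\mid\mathcal D)+\big|\mathbb E\operatorname{cov}(R_1,R_2\mid\mathcal D)\big|.\tag{B.1}$$

**Leave-one-out margins.** Put $p=\vartheta^{\{1\}}(X_1)$. Let $\gamma$ be the gap between its two largest coordinates, and let $L_1^\infty$ be the loss of its top class at $Z_1$.

The variable $\gamma$ has the same law as the gap of $\vartheta^{\{J\}}(X)$. That gap can be less than $|\mu(X)|/2$ only if some coordinate of $\vartheta^{\{J\}}(X)-\vartheta(X)$ exceeds $|\mu(X)|/4$ in modulus. Given $(\mathcal D,X)$, stability bounds the probability of this by $16\epsilon^2/(n\mu(X)^2)$. Since $\epsilon^2t\le n$,
$$\mathbb E\min(t,\gamma^{-2})\le20\,\mathbb E\min(t,\mu(X)^{-2})\le20\int_0^tKy^{-1/2}dy=40K\sqrt t.\tag{B.2}$$

**The diagonal term.** Given $\mathcal D$, consider the lead in $F_1(X_1)$ of the top class of $p$ over any other class. It has mean at least $qt\gamma$ and variance at most $\mathbb E\sum_iW_i^2\le2t$. Chebyshev's inequality gives
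$$\mathbb P_{\mathcal D}(L_1\ne L_1^\infty)\le C_k\,t^{-1}\min(t,\gamma^{-2}).\tag{B.3}$$
The variable $L_1^\infty-\mathbb E_1L_1^\infty$ is $\mathcal D$-measurable, and $\mathrm{id}-\mathbb E_1$ is an $L^2$ contraction. Hence
$$\mathbb E\operatorname{var}(R_1\mid\mathcal D)\le\mathbb E(L_1-L_1^\infty)^2\le C_kK/\sqrt t.\tag{B.4}$$

**The off-diagonal term.** Let $\mathcal G$ be generated by $W$, all patterns $(O_{i1},O_{i2})$, and those $\xi_i$ whose pattern is $(1,1)$. It is independent of $\mathcal D$. A bar will denote expectation given $(\mathcal D,\mathcal G)$. Under this conditioning, $R_1$ depends only on bags of pattern $(1,0)$, and $R_2$ only on bags of pattern $(0,1)$. They are therefore conditionally independent.

Replace every $\xi_i$ of pattern $(1,0)$ by a fresh draw conditioned to omit both indices, keeping its weight. Let $L_1^\circ$ and $R_1^\circ$ be the resulting versions of $L_1$ and $R_1$. Define $R_2^\circ$ symmetrically.

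The variable $\bar R_1^\circ$ does not involve $Z_2$, while $\mathbb E_2\bar R_2=\mathbb E_2\bar R_2^\circ=0$. The same holds with the indices exchanged. Consequently,
$$|\mathbb ER_1R_2|=\big|\mathbb E(\bar R_1-\bar R_1^\circ)(\bar R_2-\bar R_2^\circ)\big|\le\beta,\qquad\beta:=\mathbb E(\bar L_1-\bar L_1^\circ)^2.$$
The same argument applies with $\mathbb E_{\mathcal D}$ in place of the bar, and Jensen's inequality gives $|\mathbb E[\mathbb E_{\mathcal D}R_1\,\mathbb E_{\mathcal D}R_2]|\le\beta$. The last term of (B.1) is thus at most $2\beta$.

**Bounding $\beta$.** Put $p^\circ=\vartheta^{\{1,2\}}(X_1)$ and $\chi^2=\chi^2(p^\circ,p)$. Let $p^+$ be the law of the vote at $X_1$ for a bag of pattern $(1,0)$. Then $p=q'p^\circ+(1-q')p^+$ with $q'\le1/2$, so
$$\sum_l\Big(\sqrt{p_l^+}-\sqrt{p_l^\circ}\Big)^2\le\sum_l\frac{(p_l^+-p_l^\circ)^2}{p_l}\le4\chi^2.$$
Let $\pi$ and $\pi^\circ$ be the probabilities of $L_1\ne L_1^\infty$ and $L_1^\circ\ne L_1^\infty$, given $(\mathcal D,\mathcal G)$. Squared Hellinger distance is subadditive over products and decreases under measurable maps. At most $t$ independent votes were replaced, so $(\sqrt\pi-\sqrt{\pi^\circ})^2\le\min(1,4t\chi^2)$. It follows that
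$$(\bar L_1-\bar L_1^\circ)^2=(\pi-\pi^\circ)^2\le2\min(1,4t\chi^2)(\pi+\pi^\circ).$$

If $\chi<\gamma/4$, then $p^\circ$ has the same top class as $p$, with gap at least $\gamma/2$. All votes entering $L_1^\circ$ have law $p^\circ$, so a bound of the form (B.3) holds for $\mathbb E_{\mathcal D}\pi^\circ$ as well as for $\mathbb E_{\mathcal D}\pi$. If $\chi\ge\gamma/4$, then $\min(1,4t\chi^2)\le16\chi^2\min(t,\gamma^{-2})$. In both cases,
$$\mathbb E_{\mathcal D}(\bar L_1-\bar L_1^\circ)^2\le C_k\,\chi^2\min(t,\gamma^{-2}).$$
The gap $\gamma$ is symmetric in $Z_2,\dots,Z_n$. Averaging over the choice of the second index, and using stability and (B.2), gives $\beta\le C_kK\epsilon^2\sqrt t/n$. Together with (B.1) and (B.4), this proves the proposition. ∎

## Appendix C. Proof of Theorem 3.2

In this appendix $c$ and $C$ are absolute constants, and the two labels are identified with signs.

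**Construction.** The distribution and the learner have three parts.

- With probability $2\sigma$, the feature is uniform on $[0,1]$ and the label is $+$. Here a classifier predicts $+$ exactly when $U\le x$, for a uniform seed $U$.
- There are $M$ further feature values, called cells, each of mass $L/n$. Their labels are fair coins. In a cell, a classifier predicts the majority label of its bag in that cell with probability $\delta$, and tosses a fair coin otherwise. Ties are also settled by a fair coin.
- The remaining mass is on one point, where the label and all predictions are $+$.

Take $\delta=\epsilon/6\le1/2$. In a cell, all vote probabilities are then at least $1/4$, and Lemma E.1 bounds the stability sum by $16\delta^2\le\epsilon^2$. Outside the cells, this sum is zero. When $\epsilon^2=8$, the choice $\delta=1$ works as well.

Since $\omega=0$ on the cells and $\mu(x)=2x-1$ on $[0,1]$, Assumption 2 holds. The measure $\lambda$ has mass $\sigma^2$ at the all-ones matrix.

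Because (3.2) fails, there are a constant $A$ and a subsequence along which one of the following two cases holds. Off this subsequence, take $M=0$.

**Case 1: $n\le A\sqrt t$.** Take $M=0$, so that Assumption 1 is immediate. By (B.3), $\mathbb P(L_1\ne L_1^\infty)\le C\sigma/\sqrt t+C/t$. Hence $\mathbb P(z_1\ne z_2)\le CA\sigma+o(1)$. For small $\sigma$, this contradicts (A.4).

**Case 2: $n/\sqrt t\to\infty$ and $n\le A\delta^2t^{3/2}$.** For a small constant $\theta$, take $L=\theta n/\sqrt t$ and $M=\lfloor\sqrt L\rfloor$. Then $L\to\infty$, and the total mass of the cells is at most $\theta^{3/2}\sqrt A\,\delta$.

*Margins.* Consider bags drawn from all the training points, or from all but one. Suppose that a cell contains $N$ of the available points, with label sum $S$. The number $R$ of bag entries in the cell is binomial with mean at least $N$, so $\mathbb P(R\ge N)\ge1/2$. Given $R\in\{2r+1,2r+2\}$, the expected sign of their label sum is
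$$\int_0^{S/N}(2r+1)\binom{2r}r4^{-r}(1-y^2)^r\,dy.$$
The integrand is nonnegative, and is at least $c\sqrt R$ for $|y|\le R^{-1/2}$. So for $S\ne0$, the gap between the two vote probabilities is at least $c\delta\min(1,|S|/\sqrt N)$.

Given $N$, every value of $S$ has probability at most $C/\sqrt{N+1}$. Therefore
$$\mathbb P(S=0)\le C/\sqrt L,\qquad\mathbb P(S\ne0,\ \text{gap}\le y)\le Cy/\delta.\tag{C.1}$$
For $y<1$, this gives $\mathbb P(|\mu(X)|\le y)\le C\theta/\sqrt t+C(\sigma+\theta^{3/2}\sqrt A)y$. Thus Assumption 1 holds.

*Untied points.* Call a training point *tied* if it lies in a cell whose other labels sum to zero. By (B.3) and (C.1), the contribution of the untied points to $\sqrt t(z_1-z_2)$ has expected modulus at most
$$C(\sigma+\theta^{3/2}\sqrt A)+o(1).\tag{C.2}$$

*Tied points.* Let $\mathcal E$ be the event that exactly one cell has label sum $\pm1$, and that this cell holds at least $L/2$ points. With probability $1-O(M/L)$, all cell counts lie in $[L/2,2L]$. Each count is odd with probability tending to $1/2$. Given such counts, the label sums are independent. A sum equals $\pm1$ with probability of exact order $L^{-1/2}$ if its count is odd, and with probability zero otherwise. Hence
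$$\mathbb P(\mathcal E)\ge cML^{-1/2}(1-CL^{-1/2})^M,$$
which is bounded below by an absolute positive constant.

On $\mathcal E$, there are at least $L/4$ tied points, all with the same feature and label. Let $s_i=\pm1$ record whether $Q_i$ classifies them correctly. For a tied point $j$, the loss in replicate $b$ is
$$L_j^b=1\Big\{\sum_iW_i^bO_{ij}s_i\le0\Big\}.$$
By symmetry, $\mathbb E_{\mathcal D}O_{ij}s_i=0$. Also, $\mathbb EO_{ij}\to e^{-1}$ and $\mathbb EO_{ij}O_{ij'}\to e^{-2}$ for $j\ne j'$.

Apply Lindeberg's theorem given the weights. The normalized sums for distinct tied points are asymptotically normal, with correlation $1/e$ within a replicate and $1/(2e)$ across replicates. By the normal orthant formula, uniformly on $\mathcal E$,
$$\mathbb E_{\mathcal D}(L_j^1-L_j^2)(L_{j'}^1-L_{j'}^2)\to\frac1\pi\Big(\arcsin\frac1e-\arcsin\frac1{2e}\Big)>0.$$
The average of $L_j^1-L_j^2$ over the tied points lies in $[-1,1]$, and its second moment is thus bounded below on $\mathcal E$. Since $\sqrt tL/n=\theta$, there is an absolute $c_0>0$ such that the tied points contribute at least $2c_0\theta$ in modulus to $\sqrt t(z_1-z_2)$, with probability at least $2c_0$.

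*Conclusion.* Choose $\theta$ small, and then $\sigma$ small. By (C.2) and Markov's inequality, we can arrange that
$$\mathbb P(\sqrt t|z_1-z_2|\ge c_0\theta)\ge c_0\qquad\text{and}\qquad2\sigma^2/(c_0\theta)^2<c_0.$$
This contradicts (A.4). Moreover, the fraction of pairs with $\sqrt t|z_b-z_{b'}|\ge c_0\theta$ is at most $2t\hat\sigma_t^2/(c_0\theta)^2$. So $\sqrt t\hat\sigma_t$ cannot converge in probability to $\sigma$. ∎

## Appendix D. Proof of Theorem 3.3

It suffices to treat sequences for which $m/\sqrt t$ has a limit $\kappa\in[0,\infty]$.

Suppose first that $\kappa=\infty$. By (A.5) and Theorem 3.1(i), the vector $(\sqrt t(z_b-z_0)/\sigma)_{b\le B}$ converges in law to $(V_b-V_0)_{b\le B}$, with $V_0,\dots,V_B$ independent standard normal variables. The claim follows.

Now let $\kappa<\infty$. The expected number of hold-out points at which some resampled vote differs from the top class is bounded. Hence the integer array $(m(z_b-z_{b'}))_{0\le b,b'\le B}$ is tight. We show that each of its limit laws is invariant under permutations of $\{0,\dots,B\}$. This is enough, because weak convergence on a lattice is convergence in total variation, and the randomized rank is uniform under an invariant law.

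Let $\ell_0=\ell_\infty$, and let $\ell_b$ be the loss of the $b$th resampled ensemble. For $\theta\in\mathbb R^{B+1}$ with $\sum_b\theta_b=0$, put
$$\Psi_\theta=\sqrt t\int\big(e^{\mathrm i\sum_b\theta_b\ell_b}-1\big)\,d\nu.$$
We have $\operatorname{Re}\Psi_\theta\le0$ and $\mathbb E|\Psi_\theta|\le C$. Conditioning on the ensembles gives
$$\mathbb Ee^{\mathrm im\sum_b\theta_bz_b}=\mathbb E(1+\Psi_\theta/\sqrt t)^m=\mathbb Ee^{\kappa\Psi_\theta}+o(1).\tag{D.1}$$
For $v\in\mathbb R^{B+1}$, define
$$H_\theta(v)=e^{\mathrm i\sum_b\theta_b1\{v_b\ge0\}}-1,\qquad H(x,v)=\eta_+(x)H_{-\theta}(v)+\eta_-(x)H_\theta(v).$$
Let $G_0$ belong to the plain scheme and $G_1,\dots,G_B$ to the bootstrap schemes, all of size $t$. Lemma A.1 gives
$$\Psi_\theta=\int H\big(x,(u,u+G_1,\dots,u+G_B)\big)\,d\zeta+o_P(1).$$
Replacing $u$ by $u-g_0$ does not change the Lebesgue integral in $u$ of $H_{\pm\theta}(u,u+g_1,\dots,u+g_B)$. Apply Lemma A.3 to the difference, once with $\eta_+$ and once with $\eta_-$. This yields
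$$\Psi_\theta=\int H\big(x,(u-G_0,\,u+G_1-G_0,\dots,u+G_B-G_0)\big)\,d\zeta+o_P(1).$$
Let $\Psi_{\theta,A}$ be the last integral restricted to $|u|\le A$. The omitted part has expected modulus $O(A^{-1/2})$. Also, $\operatorname{Re}\Psi_{\theta,A}\le0$ and $|\Psi_{\theta,A}|\le2\zeta(|u|\le A)=O_P(1)$.

By the form of $\Gamma$, the Gaussian fields $-N_0,N_1-N_0,\dots,N_B-N_0$ are independent and identically distributed. So the Gaussian counterpart of $\mathbb E_{\mathcal D}\Psi_{\theta,A}^p$ is unchanged when the coordinates of $\theta$ are permuted. Lemma A.2, the exponential series and bounded convergence show that such a permutation changes $\mathbb Ee^{\kappa\Psi_{\theta,A}}$ by $o(1)$. The exponential is Lipschitz on the left half-plane, so letting $A\to\infty$ gives the same conclusion for (D.1). This proves the invariance. ∎

## Appendix E. Technical lemmas

**Lemma E.1.** *Let a bag consist of $n\ge3$ uniform draws from $n$ or $n-1$ indices, and let $O_j$ indicate that it omits $j$. For a bounded function $f$ of the bag and the seed, put $b_j(f)=\mathbb E[f\mid O_j=1]-\mathbb Ef$. Then $\sum_jb_j(f)^2\le8\operatorname{var}f$.*

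*Proof.* The $O_j$ have a common mean $q'\in[1/8,1/e]$ and a common nonpositive covariance. The largest eigenvalue of their covariance matrix is therefore $q'-\mathbb EO_1O_2\le q'$. By Cauchy–Schwarz, $\sum_j\operatorname{cov}(f,O_j)^2\le q'\operatorname{var}f$. Finally, $\operatorname{cov}(f,O_j)=q'b_j(f)$. ∎

Applying the lemma to each coordinate of $Q_1(x)$ gives stability with $\epsilon^2=8\sum_l(1-\vartheta_l^S(x))=8(k-1)$.

**Lemma E.2.** *For every scheme, $\|\mathbb G_wf\|_3\le C$ when $f$ is a coordinate of $Q(x)$, and $\bar w=\sum_iw_i$ satisfies $\|\bar w-1\|_4\le C/\sqrt t$. For every family, $(G(x_1),\dots,G(x_p))$ converges in conditional law to $N(0,S\otimes\Gamma)$ along any sequence of datasets and points for which the covariance matrix of $(h_1(x_1),\dots,h_1(x_p))$ tends to $S$.*

*Proof.* Multinomial weights of size $s$ satisfy $\mathbb EW_i^4\le15$. In probability, $s^{-1}\sum_iW_i^2\to2$ and $\max_iW_i/\sqrt s\to0$. For an independent copy $W'$, also $s^{-1}\sum_iW_iW_i'\to1$.

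Condition on $\mathcal D$, the multinomial weights and $J$. Each of $\mathbb G_wf$ and $\sqrt t\,\bar w$ is then a sum of independent terms bounded by $CW_i/\sqrt t$, with $W_i=1$ for the plain scheme. Its centered fourth moment is at most $C(t^{-1}\sum_iW_i^2)^2$, which has bounded expectation.

The conditional mean of $\bar w$ is one. The conditional mean of $\mathbb G_wf$ is zero, except in the OOB scheme, where it is $\sqrt t\,b_J(f)$. Stability and (3.2) give
$$\mathbb E_{\mathcal D}|\sqrt t\,b_J(f)|^3\le\epsilon^2t^{3/2}/n\to0.$$
This proves the moment bounds and shows that the means are negligible.

By Lindeberg's theorem, it remains to identify the covariances. For the plain and bootstrap schemes they follow from the limits above. For the OOB scheme and centered bounded $f,f'$, the conditional covariance is
$$\frac{\sum_iW_i^2}{qt}\Big(\mathbb E_{\mathcal D}ff'+b_J(ff')-q\,b_J(f)b_J(f')\Big).$$
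The prefactor tends to $2e$, and each $b_J$ is $O_P(n^{-1/2})$ by Lemma E.1. ∎

**Proof of Lemma A.1.** Suppose that a class trails the top class by $y/\sqrt t$ in $\vartheta(x)$. It can receive at least as much weight as the top class only if $\bar w<1/2$, or if one of the two corresponding variables $\mathbb G_wf$ is at least $y/4$ in modulus. Since $y\le\sqrt t$, Lemma E.2 bounds this probability by $Cy^{-3}$. This proves the first assertions, and also gives $\mathbb P_{\mathcal D}(\mathcal B_w(x))\le C\rho(u)^2$.

Now let $|u|\le A$ and $\sqrt t\tau(x)>A$. Except with probability $CA^{-3}$, the vote is decided between $+$ and $-$ by the sign of $u\bar w+G_w$. This is nonzero and has the sign of $u+G_w$, unless $|u+G_w|\le A|\bar w-1|$. The last event has probability $o(1)$, uniformly in $x$ and $\mathcal D$. Indeed, by Lemma E.2, every sequence of such points has a subsequence along which $u+G_w$ has a nondegenerate normal limit.

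Assumption 1 and (A.1) now give
$$\limsup_t\,\mathbb E\int\mathbb P_{\mathcal D}(\mathcal B_w(x))^{1/2}\,d\zeta\le CA^{-1/2}+KA\cdot CA^{-3/2}.$$
Let $A\to\infty$. ∎

**Proof of Lemma A.2.** On the set where all points satisfy $|u|\le A$, the integrand of the moment and that of its Gaussian counterpart differ by $o(1)$, uniformly in the points and in $\mathcal D$. To see this, take any sequence of points and datasets. Pass to a subsequence on which the values of $u$, the coefficients and the covariances converge, and apply Lemma E.2. Each indicator is almost surely continuous under the limit, because $\Gamma$ is nonsingular and the variances are bounded below. The third moment bound gives uniform integrability of the linear terms and their pairwise products.

Since $\zeta(|u|\le A)=O_P(1)$, this set contributes $o_P(1)$. For the first two moments, the integrands are bounded by $C\rho(u)$ and $C\rho(u)\rho(u')$, respectively. By (A.1), the complement contributes $O_P(A^{-1/2})$, uniformly in $t$. Let $A\to\infty$. ∎

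**Proof of Lemma A.3.** For $(N,N')\sim N(0,S\otimes\Gamma)$, put
$$f(u,u',S)=\mathbb E\,r_0(u,N)\overline{r_0(u',N')}.$$
Gaussian tail bounds give $|f|\le C\rho(u)\rho(u')$, and Fubini's theorem gives $\iint f\,du\,du'=0$.

The set $[-A,A]^2$ splits into finitely many rectangles on which the coefficients are constant. On each of them, $f$ is uniformly continuous, jointly with $S\in\mathcal S$. Hence $f$ is a uniform limit there of finite sums of functions $1_I(u)1_{I'}(u')f_0(S)$ with $f_0$ continuous. By Lemma A.2, (3.1) and (A.1),
$$\|R\|_2^2=\int\!\!\iint_{[-A,A]^2}f\,du\,du'\,d\lambda+o_P(1)+O_P(A^{-1/2}).$$
The inner double integral is $O(A^{-1/2})$, and $\lambda$ has total variation $O_P(1)$. Let $A\to\infty$. ∎

## Appendix F. Assessment of the assumptions

**Proposition F.1.** *Let $\mathcal D$, $\nu$ and the law of the classifiers be fixed. Suppose that, within each class, $\vartheta(X)$ has a continuous density on the simplex. Let $P(x,x')$ be the joint law of $(Q_1(x),Q_1(x'))$. Suppose that the conditional distribution of $P(X,X')$, given $(\vartheta(X),\vartheta(X'))=(\theta,\theta')$ and the two labels, is weakly continuous in $(\theta,\theta')$. Then Assumption 1 holds, and $\eta_+$, $\eta_-$ and $\eta_+-\eta_-$ are regular, with measures $\lambda$ not depending on $t$.*

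*Proof.* The densities are bounded, so $\mathbb P(|\mu(X)|\le y)\le Cy$ and $\mathbb P(\tau(X)\le y)\le Cy^2$.

In (3.1), each factor $\eta_\pm$ may be replaced by the indicator that the corresponding label is $\pm$. Split the expectation according to the two labels and the two pairs of leading classes. Each term is then an integral of a bounded continuous function of $(\theta,\theta')$ over a product of two polytopes, subject to the constraints on the margins.

On each polytope, use linear coordinates $(\mu,\theta^\perp)$ and substitute $\mu=u/\sqrt t$. The Jacobians cancel the factor $t$. The hyperplane $\mu=0$ meets the interior of the polytope, so the polytope's indicator converges for almost every $\theta^\perp$. Dominated convergence gives $|I||I'|$ times a bounded linear functional of $f$, which defines $\lambda$. ∎

**The first-order model.** In Lopes's model, $[0,1]$ is divided into consecutive intervals of lengths $\vartheta_l(x)$, and $Q_i(x)$ selects the interval containing a uniform variable $U_i$. The entries of $P(x,x')$ are lengths of intersections of these intervals, so they are continuous functions of $(\vartheta(x),\vartheta(x'))$. Proposition F.1 therefore applies. His further conditions on the gradients of the densities are not needed.

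**Randomized bagged stumps.** Let $k=2$, and let the feature be real, with fixed class proportions $\pi_l$ and fixed bounded continuous class densities $p_l$. A classifier predicts class 1 when $x\ge d+V$. Here $d\in[-1,1]$ is any statistic of its bag, and $V$ is an independent standard normal variable.

Let $F$ be the distribution function of $d+V$ given $\mathcal D$, with median $x_0\in[-1,1]$. Then $\mu=2F-1$. Uniformly in $n$ and $\mathcal D$, we have $F'\ge c$ on $[-2,2]$ and $|F''|\le C$. The substitution $u=\sqrt t(2F(x)-1)$ verifies both assumptions, with $\lambda$ concentrated at the all-ones matrix and
$$\sigma=\frac{|\pi_1p_1(x_0)-\pi_2p_2(x_0)|}{2F'(x_0)}.$$
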